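# On Exploration, Regret and Unknown Regularity in Adaptive Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an adaptive importance sampler must explore when it does not know how regular its target is. We propose Iris, which fits the target by an arbitrary learning method and sets its exploration rate to the held-out error of the fit. Iris satisfies an oracle inequality on any sample space, without sub-Gaussian assumptions. With a hierarchical partition as the learner it cannot be improved: for every sampler, some value of the single parameter of Iris matches that sampler's worst-case regret, up to constants, on a whole scale of smoothness classes at once. For KL regret over $T$ rounds in dimension $d$, order $T^{1/4}\sqrt{\log T}$ forced exploration is necessary and sufficient to be minimax for all Hölder exponents $s<3d$, and this range cannot be enlarged. With noisy evaluations the minimax rate is that of continuum-armed bandits but, unlike there, it is attainable up to logarithms without knowing $s$.

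## 1 Introduction

Importance sampling approximates a density $\pi=f/Z$, of which only $f$ can be evaluated, by reweighting draws from a proposal. In adaptive importance sampling (AIS) the proposal $q_t$ of round $t$ is built from earlier evaluations. The draws $x_t\sim q_t$ and weights $w_t=f(x_t)/q_t(x_t)$ give

$$Z\approx\frac1T\sum_{t=1}^Tw_t,\qquad \mathbb E_\pi[h]\approx\frac{\sum_t w_th(x_t)}{\sum_t w_t}.\tag{1}$$

Lu et al. (2018) observed that this is an exploration-exploitation problem. Proposal mass is wasted where the target is negligible, but it is needed there to find out whether the target really is negligible. They measured performance by cumulative Kullback-Leibler (KL) regret and proved an $\mathcal O(\sqrt T(\log T)^{3/4})$ bound for their algorithm Daisee. That bound is relative to the best reweighting of a fixed partition, and it needs sub-Gaussian weights with known variance factors. They left open how to drop the tail assumption, what lower bounds hold, and what can be proved when the partition is learned.

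Behind these problems lies one question: how much should a sampler explore when it is told nothing about the target? We answer it for regret measured against the target itself. We treat every $\alpha$-divergence with $1\le\alpha\le2$, from the KL divergence ($\alpha=1$) to the variance of the weights ($\alpha=2$).

Exploration turns out to have two parts. The first reduces errors that are visible in held-out evaluations, and it can be tuned from the data at the cost of a constant factor. The second searches for mass that has left no trace in the data, and its budget $N$ must be chosen in advance. Our algorithm, *Importance sampling with ResIdual-Scaled exploration* (Iris), has $N$ as its only tuning parameter. Theorem 1 bounds its regret for any method of fitting $f$.

Theorem 2 shows that this bound describes the whole trade-off. For example, on $s$-Hölder targets on $[0,1]^d$, hierarchical Iris has KL regret at most of order

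$$N+T^{d/(s+d)}+\frac{T}{N^{1+s/d}}\log\Big(e+\frac{T}{N^{1+s/d}}\Big),$$

simultaneously in $s$. Conversely, every AIS algorithm has worst-case regret at least of this order, for some $N$ that does not depend on $s$. The theorem covers general moduli of smoothness and heavy-tailed weights, and its bounds have no logarithmic gap. It implies that adaptation is free up to smoothness $3d$ for KL regret, and up to $d$ for the variance. Finally, Theorem 3 treats noisy evaluations.

## 2 Related Work

Mixing the proposal with a fixed safe density goes back to Hesterberg (1995) and Owen and Zhou (2000). Zhang (1996) analysed kernel proposals. Delyon and Portier (2021) combined the two ideas and proved convergence rates and a central limit theorem, for twice differentiable targets and a prescribed sequence of mixture weights. We learn the weight from the data and compare the result with all AIS algorithms.

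For adaptive rejection sampling, Achddou et al. (2019) obtain nearly minimax bounds when the density is bounded below and has known Hölder exponent $s\le1$. Pedramfar and Ravanbakhsh (2026) prove logarithmic KL regret for Gibbs targets whose bounded reward lies in a known class of small eluder dimension. At fixed temperature those targets are also bounded below. In our setting the class is unknown and the target may vanish.

For continuum-armed bandits the minimax regret is of order $T^{(s+d)/(2s+d)}$ (see Kleinberg, 2004, for $d=1$). Locatelli and Carpentier (2018) showed that it cannot be attained at two smoothness levels at once, and Hadiji (2019) found the admissible rates. Our adaptation lower bound uses their idea of hiding a bump where a low-regret algorithm rarely looks. The conclusion differs: a sampler can be minimax on a whole interval of smoothness levels.

Several other ingredients have precedents. Epoch-greedy (Langford and Zhang, 2007) ties exploration to a generalisation bound. Our leave-one-out step is related to conformal risk control (Angelopoulos et al., 2022), which assumes bounded losses. Interpolation at random nodes follows Heinrich (2008). The test in Appendix C combines the Bernoulli race (Dughmi et al., 2017) with Levin's work investment strategy (see Goldreich, 2014).

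## 3 Iris

Let $g$ be a reference distribution on the sample space $\mathcal X$. Densities and unmarked integrals are taken with respect to $g$. A target is a function $f\ge0$ with $0<Z=\int f<\infty$.

A *learner* is any procedure that, given a budget $n$, evaluates $f$ at $n$ points and returns an integrable function $\hat f_n\ge0$. Each point is drawn from a distribution that may depend on the learner's earlier evaluations. Write $\hat Z_n=\int\hat f_n$.

Fix $\alpha\in[1,2]$ and define

$$\psi(u)=u\log(e+u)\quad(\alpha=1),\qquad \psi(u)=u^\alpha\quad(\alpha>1).$$

Given fresh points $z_1,\dots,z_n\sim g$, the held-out error of the fit is

$$\sigma_n=\inf\Big\{\sigma>0:\ \frac1n\sum_{i=1}^n\psi\Big(\frac{|f(z_i)-\hat f_n(z_i)|}{\sigma}\Big)\le1\Big\}.\tag{2}$$

For $\alpha=2$ this is the root mean square residual. Iris explores at the rate

$$\varepsilon_n=\min\big\{1,\ \max\{N/T,\ \sigma_n/\hat Z_n\}\big\},\tag{3}$$

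with $\varepsilon_n=1$ if $\hat Z_n=0$.

> **Algorithm 1: Iris**
>
> **Input:** horizon $T$, forced exploration $N\in\{1,\dots,T\}$, a learner.
>
> Set $\varepsilon=1$ and $\hat p=g$. For $n=N,2N,4N,\dots$, until $T$ rounds have been played:
>
> 1. Start a fresh run of the learner with budget $n$, to be followed by $n$ validation queries from $g$.
> 2. While a query is pending, with distribution $\nu$, play a round with
> $$q_t=(1-\varepsilon)\hat p+\tfrac\varepsilon2g+\tfrac\varepsilon2\nu.$$
> A draw from the last component answers the query.
> 3. When all $2n$ queries are answered, set $\varepsilon=\varepsilon_n$ and, if $\hat Z_n>0$, set $\hat p=\hat f_n/\hat Z_n$.

The rate $\varepsilon_n$ serves two purposes. It is large enough to protect the importance weights against the errors of the current fit. It also sets the speed at which data for the next fit arrive, so a poor fit is replaced quickly.

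## 4 Regret Formalisation and Analysis

An AIS algorithm chooses a probability measure $q_t$ from its past observations and independent randomness, draws $x_t\sim q_t$, and observes $f(x_t)$. This includes Iris, since a mixture label can be drawn after $x_t$ from its conditional law. Proposals may have a singular part, whose draws get weight zero in (1). Let

$$\phi(u)=\frac{u^\alpha-1-\alpha(u-1)}{\alpha(\alpha-1)}\quad(\alpha>1),\qquad\phi(u)=u\log u-u+1\quad(\alpha=1).$$

The $\alpha$-divergence and the regret are

$$D(\pi\|q)=\int\phi\Big(\frac{d\pi}{dq}\Big)dq,\qquad R_T(f)=\mathbb E\sum_{t=1}^TD(\pi\|q_t),$$

with $D=\infty$ unless $\pi\ll q$. For $\alpha=1$, $D$ is the KL divergence, which governs the sample size needed for importance sampling (Chatterjee and Diaconis, 2018). For $\alpha=2$, the estimate of $Z$ in (1) has variance exactly $2Z^2R_T/T^2$ whenever $R_T$ is finite.

We use the following elementary facts. The function $\psi$ is convex and increasing with $\psi(0)=0$, so $v\mapsto v\psi(u/v)$ is nonincreasing. Moreover,

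$$\psi(uv)\le2\psi(u)\psi(v),\qquad u\le1+\psi(u),\qquad1+\psi\asymp1+\phi,\tag{4}$$

where the implied constants depend only on $\alpha$.

Let $r_n=|f-\hat f_n|/Z$ be the normalised residual. Let $M_n$ be its maximum over $n+1$ fresh draws from $g$, and put $\mathcal N=\{N,2N,4N,\dots\}$.

**Theorem 1.** *Suppose $\kappa=1+D(\pi\|g)$ is finite. Let $e_1\ge e_2\ge\dots>0$ be any sequence with $\mathbb E\int\psi(r_n/e_n)\le1$ for all $n\le T$. Then Iris satisfies*

$$R_T(f)\le C\kappa\Big[N+\min_{m\in\mathbb N}(m+Te_m)+\sum_{n\in\mathcal N,\,n\le T}\frac Nn\,\mathbb E\,\psi\Big(\frac{TM_n}{N}\Big)\Big],\tag{5}$$

*where $C$ depends only on $\alpha$.*

*Proof.* Divide $f$, $\hat f_n$ and $\sigma_n$ by $Z$, so that $Z=1$, and put $\lambda=N/T$.

Call the learner's run with budget $n$, together with its validation points, *block $n$*. We may generate the blocks independently in advance and reveal them one query at a time. A query is answered in round $t$ when an independent uniform variable $\xi_t$ is at most $\varepsilon/2$.

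*Stage $n$* consists of the rounds that use $\varepsilon_n$. Let $A_n$ be the event that it begins by round $T$, and let $T_n$ be its number of rounds up to $T$. Stage $n$ begins after exactly $2(N+2N+\dots+n)$ answers. Its starting time therefore depends only on $(\xi_t)$ and the earlier blocks, so **$A_n$ is independent of block $n$**. The stage ends after $4n$ further answers, so

$$T_n\le T\mathbf 1_{A_n},\qquad\mathbb E[T_n\mid A_n,\text{block }n]\le8n/\varepsilon_n.\tag{6}$$

*The regret of one stage.* Let $\bar r_n$ be the largest validation residual. With the convention $0/0=0$, define

$$U_n=\int\psi(r_n/\sigma_n)\mathbf 1\{r_n\le\bar r_n\},\qquad V_n=\lambda\int\psi(r_n/\lambda)\mathbf 1\{r_n>\bar r_n\}.$$

By Lemma 2 (Appendix B), each round of stage $n$ has

$$D(\pi\|q_t)\le C\kappa\,\varepsilon_n\Big(1+\int\psi\Big(\frac{r_n}{\varepsilon_n\max(1,\hat Z_n)}\Big)\Big).$$

If $\varepsilon_n<1$, the denominator is at least $\sigma_n$ and at least $\varepsilon_n\ge\lambda$. Use the first bound where $r_n\le\bar r_n$, and the second, with the monotonicity of $v\psi(u/v)$, elsewhere. This gives

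$$D(\pi\|q_t)\le C\kappa\,[\varepsilon_n(1+U_n)+V_n].$$

If $\varepsilon_n=1$, the same inequality follows from the last part of Lemma 2.

Lemma 3, applied conditionally on $\hat f_n$, gives

$$\mathbb EU_n\le2,\qquad\mathbb EV_n\le\frac\lambda n\,\mathbb E\psi(M_n/\lambda).$$

By (6) and independence, the expected regret of stage $n$ is at most

$$C\kappa\,\mathbb P(A_n)\Big[24n+\frac Nn\,\mathbb E\psi(TM_n/N)\Big].$$

The rounds before stage $N$ number at most $4N$ on average, and each costs at most $C\kappa$. It remains to bound $W=\sum_{n\in\mathcal N}n\,\mathbb P(A_n)$.

*The number of queries.* We claim that if $\mathbb E\varepsilon_n\le\gamma_n$ for $n\le T$, with $(\gamma_n)$ nonincreasing, then

$$W\le6\Big(N+\min_m(m+T\gamma_m)\Big).\tag{7}$$

At least $2\sum_nn\mathbf 1_{A_n}$ queries are answered, so in particular $W$ is finite. Fix $n_0\in\mathcal N$. Fewer than $4n_0$ queries are answered before stage $n_0$. The expected number answered in stage $n$ is $\mathbb E[T_n\varepsilon_n]/2\le T\gamma_n\mathbb P(A_n)/2$. Hence

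$$2W\le4n_0+\frac{T\gamma_{n_0}}{2n_0}\,W.$$

Given $m$, take the smallest $n_0\in\mathcal N$ with $n_0\ge\max(m,T\gamma_m)$. Then $T\gamma_{n_0}\le n_0$, so $W\le3n_0$, which proves (7).

*The exploration rate.* If $\hat Z_n<1/2$ then $\int r_n>1/2$. Thus in all cases $\varepsilon_n\le\lambda+2\sigma_n+2\int r_n$. By convexity and (4),

$$\sigma_n\le e_n\Big(1+\frac1n\sum_i\psi\big(r_n(z_i)/e_n\big)\Big),\qquad\int r_n\le e_n\Big(1+\int\psi(r_n/e_n)\Big).$$

Both right-hand sides have mean at most $2e_n$. So (7) applies with $\gamma_n=\lambda+8e_n$, and (5) follows. ∎

The middle term of (5) is what Lemma 2 gives to an oracle that knows the learning curve $(e_n)$, explores for $m$ rounds and then fixes $\varepsilon=\min(1,e_m)$. The last term pays for errors too rare to appear among the validation points. If $f$ and the fits are bounded by $BZ$, it is at most $2\psi(TB/N)$. For KL regret with $N=\lceil\sqrt{T\log T}\rceil$, Iris then matches the oracle bound up to an additive $\mathcal O(\sqrt{T\log T})$, for every learner and in every dimension.

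As an example, take nested, uniformly bounded classes of nonnegative functions, and suppose $f$ lies in one of pseudo-dimension $V$. Let the learner sample from $g$ and return an interpolant from the first class that contains one. The sets $\{\hat f_n\ne f\}$ lie in a class of VC dimension $\mathcal O(V)$, so their expected measure is $\mathcal O(V\log(2n)/n)$ (Blumer et al., 1989). We can take $e_n=\mathcal O(V\log^2T/n)$. The KL regret is then $\mathcal O(\sqrt{VT}\log T)$, without knowledge of $V$.

## 5 Hierarchical Iris

We now show that none of the three terms in (5) can be improved. Let $\mathcal X=[0,1]^d$ with $g$ uniform, and fix an integer $k\ge1$.

A *modulus* is a nondecreasing function $\omega$ on $(0,1]$ with $\omega(1)=1$ and $\omega(u)/u^k$ nonincreasing. Let $\Delta_y^k$ be the $k$-th difference with step $y$, and let $|y|$ be the maximum norm. Define

$$\|h\|_{\omega,p}=\|h\|_p+\sup_{0<|y|\le1}\frac{\|\Delta^k_yh\|_p}{\omega(|y|)},\qquad\mathcal F(\omega,p)=\{f:\|f/Z\|_{\omega,p}\le L\}.$$

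For $\omega(u)=u^s$ with $s<k$ this is a ball of the Besov space $B^s_{p,\infty}$. When $p=\infty$ it is a Hölder(-Zygmund) ball. When $s<d/p$ it contains unbounded targets with heavy-tailed weights.

Fix a smooth density $\pi_0$ that vanishes on $[0,\frac12]^d$. Since $\omega(u)\ge u^k$, the number $L_0=1+\sup_{\omega,p}\|\pi_0\|_{\omega,p}$ is finite. We assume $L\ge L_0$.

The learner interpolates on a dyadic partition. In the unit cube, fix $k^d$ small balls around the nodes of an interior tensor grid. By continuity, if the balls are small enough, then interpolation at one point from each ball, by polynomials of degree less than $k$ in each variable, has a uniformly bounded Lagrange basis.

Given $n\ge k^d$, let $\ell$ be the largest power of two with $(k\ell)^d\le n$. In each cell of side $1/\ell$, draw one uniform point from each rescaled ball, interpolate $f$, and take the positive part. For $n<k^d$ return $0$. Any unused budget is spent on draws from $g$. *Hierarchical Iris* is Iris with this learner. It does not use $\omega$, $p$ or $L$.

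Put $\eta_n=\omega(n^{-1/d})$ and

$$\Lambda_T=\min_{m\in\mathbb N}(m+T\eta_m),\qquad\Gamma_T(N;\omega,p)=N+\Lambda_T+\psi\big(TN^{1/p-1}\eta_N\big).$$

**Theorem 2.** *For $p\in(\alpha,\infty]$ there are constants $c,C>0$, depending only on $\alpha,d,k,p,L$, such that the following hold for every $T$.*

*(i) For every $N\in\{1,\dots,T\}$ and every modulus $\omega$, hierarchical Iris satisfies*
$$\sup_{f\in\mathcal F(\omega,p)}R_T(f)\le C\,\Gamma_T(N;\omega,p).$$

*(ii) Given any AIS algorithm, put $N=\min\{T,1+\lfloor R_T(\pi_0)\rfloor\}$. Then, for every modulus $\omega$,*
$$\sup_{f\in\mathcal F(\omega,p)}R_T(f)\ge c\,\Gamma_T(N;\omega,p).$$

The value of $N$ in (ii) depends on neither $\omega$ nor $p$. Hierarchical Iris with this $N$ is therefore as good as the given algorithm, up to constants, on all the classes simultaneously.

*Proof of (i).* We first show that

$$\Big(\mathbb E\int r_n^p\Big)^{1/p}\le C\eta_n,\tag{8}$$

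read as an essential supremum if $p=\infty$. This is trivial for $n<k^d$. Otherwise, Whitney's inequality (Appendix A) gives a piecewise polynomial $P$ with $\|\pi-P\|_p\le C\omega(1/\ell)\le C\eta_n$. Interpolation reproduces $P$, so on a cell $I$ with nodes $x_i$,

$$r_n\le|\pi-P|+C\sum_i|(\pi-P)(x_i)|.$$

Each node has density at most $C/g(I)$ on $I$. Integrating and summing over cells gives (8).

Since $p>\alpha$, there is $C_p\ge1$ such that every nonnegative variable $Y$ of $L_p$ norm at most one has $\mathbb E\psi(Y)\le C_p$. By convexity, $\mathbb E\psi(Y/C_p)\le1$. Hence $\kappa\le C$, and Theorem 1 applies with $e_n=C\eta_n$.

For $n\ge N$, the $L_p$ norm of $M_n$ is at most $C(n+1)^{1/p}\eta_N$. By (4),

$$\mathbb E\psi(TM_n/N)\le C\,\psi\big(TN^{1/p-1}\eta_N\big)\,\psi\big((n/N)^{1/p}\big).$$

The series $\sum_j2^{-j}\psi(2^{j/p})$ converges because $p>\alpha$, so (5) gives (i). ∎

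For the lower bound we may assume that the regrets involved are finite. For a set $I$, define

$$Q_I=\sum_{t\le T}q_t(I),\qquad R^I(f)=\mathbb E_f\sum_{t\le T}\int_I\phi\Big(\frac{d\pi}{dq_t}\Big)dq_t.$$

Since $\phi\ge0$, the $R^I$ of disjoint sets sum to at most $R_T$.

**Lemma 1.** *Let $f$ vanish on $I$, and let $f'$, with normalised density $\pi'$, agree with $f$ outside $I$. Put $a=T\pi'(I)$. Then $R^I(f)=\mathbb E_fQ_I/\alpha$. If $0<b\le\min(1,a)$ and $\mathbb E_fQ_I\le b/4$, then*
$$R^I(f')\ge\tfrac b2\,\phi(a/b).$$
*In particular, $R^I(f)+R^I(f')\ge cb$ whenever $0<b\le\min(1,a/2)$.*

*Proof.* The identity holds because $\phi(0)=1/\alpha$. Run the algorithm on both targets with the same randomness. Under $f$, some draw falls in $I$ with probability at most $\mathbb E_fQ_I\le1/4$. Also $Q_I>b$ with probability at most $1/4$. So with probability at least $1/2$ the two runs coincide and $Q_I\le b$. On this event Jensen's inequality gives

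$$\sum_t\int_I\phi\Big(\frac{d\pi'}{dq_t}\Big)dq_t\ge Q_I\,\phi(a/Q_I)\ge b\,\phi(a/b).$$

The last step holds because $v\mapsto v\phi(a/v)$ is convex, nonnegative and zero at $v=a$. For the final claim, either $R^I(f)>b/(4\alpha)$ or $R^I(f')\ge b\phi(2)/2$. ∎

*Proof of (ii).* Divide $[0,\frac12]^d$ into $K=\ell^d$ equal cubes, for an integer $\ell\ge1$. Let $\chi_I$ be a fixed smooth nonnegative bump, rescaled to be supported inside the cube $I$. For a set $\mathcal J$ of cubes, put $\chi_{\mathcal J}=\sum_{I\in\mathcal J}\chi_I$.

The supports are disjoint, so

$$\|\chi_{\mathcal J}\|_p\le C(|\mathcal J|/K)^{1/p},\qquad\|\Delta_y^k\chi_{\mathcal J}\|_p\le C\min\{1,(\ell|y|)^k\}(|\mathcal J|/K)^{1/p}.$$

The definition of a modulus gives $\min\{1,(\ell u)^k\}\le\omega(u)/\eta_K$. Hence, for some $c_1>0$,

$$\|c_1\eta_K\chi_{\mathcal J}\|_{\omega,p}\le(|\mathcal J|/K)^{1/p}.\tag{9}$$

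If $h\ge0$ and $\|h\|_{\omega,p}\le1$, then $\pi_0+h$ has integral in $[1,2]$ and belongs to $\mathcal F(\omega,p)$. Let $R^*$ denote the supremum in (ii). We bound the three terms of $\Gamma_T$ in turn.

*Many bumps.* Take the smallest $\ell$ with $K\ge T\eta_K$. Then $\Lambda_T\le2K$. Also $T\eta_K\ge2^{-k-d}K$. This is clear for $\ell=1$, and otherwise follows from minimality and $\omega(1/\ell)\ge2^{-k}\omega(1/(\ell-1))$.

Let $f_{\mathcal J}=\pi_0+c_1\eta_K\chi_{\mathcal J}$. For $I\notin\mathcal J$, the pair $f_{\mathcal J},f_{\mathcal J\cup\{I\}}$ has $a\ge cT\eta_K/K\ge c'$. Lemma 1, with $b$ a small constant, gives

$$R^I(f_{\mathcal J})+R^I(f_{\mathcal J\cup\{I\}})\ge c.$$

Averaging over all $\mathcal J$ and summing over $I$ yields $R^*\ge cK/2\ge c\Lambda_T/4$. In particular, $R^*$ is bounded below by a positive constant.

*No bump.* We have $R^*\ge R_T(\pi_0)\ge N-1$, and therefore $R^*\ge cN$.

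*One bump.* If $N=T$, the last term of $\Gamma_T$ is at most $\psi(T^{1/p})\le CN$, and we are done. Otherwise $R_T(\pi_0)\le N$. Take the smallest $\ell$ with $K\ge8N$, so that $K\le CN$ and $\eta_K\ge c\eta_N$. Since $\sum_I\mathbb E_{\pi_0}Q_I\le\alpha N\le2N$, some cube has $\mathbb E_{\pi_0}Q_I\le1/4$.

By (9), $f'=\pi_0+c_1K^{1/p}\eta_K\chi_I$ lies in the class, and it has $a\ge cTN^{1/p-1}\eta_N$. If $a\ge1$, Lemma 1 with $b=1$ gives $R^*\ge\phi(a)/2$. Whether or not $a\ge1$, (4) then gives

$$1+R^*\ge c\,\psi(a)\ge c'\,\psi\big(TN^{1/p-1}\eta_N\big).$$

As $R^*$ is bounded below by a positive constant, this completes the proof. ∎

Taking $N=\min(T,\lceil\Lambda_T\rceil)$ gives $T\eta_N\le N$, so the minimax regret on a known class is of order $\Lambda_T$. For $\omega(u)=u^s$ this is $T^{d/(s+d)}$. Call an algorithm *minimax at $s$* if its worst-case regret on $\mathcal F(u^s,\infty)$ is $\mathcal O(T^{d/(s+d)})$.

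**Corollary 1.** *Let $k>3d$ and $s^*=(4/\alpha-1)d$. Put $N^*=T^{1/4}\sqrt{\log T}$ if $\alpha=1$, and $N^*=T^{\alpha/4}$ if $\alpha>1$.*

*(a) With $N=\lceil N^*\rceil$, hierarchical Iris has regret $\mathcal O(T^{d/(s+d)}+N^*)$ on $\mathcal F(u^s,\infty)$ for every $s<k$. It is thus minimax at every $s<s^*$.*

*(b) If $\alpha<2$, every algorithm that is minimax at $s=(2/\alpha-1)d$ has $R_T(\pi_0)=\Omega(N^*)$. In particular, for KL regret no algorithm is minimax at both $d$ and $3d$.*

*(c) For $s^*<s_1<k$, no algorithm is minimax at all $s\le s_1$.*

*Proof.* With $\theta=d/(s+d)$ we have $\Gamma_T\asymp N+T^\theta+\psi(TN^{-1/\theta})$.

For $\alpha>1$, the last term is $\mathcal O(T^\theta)$ exactly when $N=\Omega(T^{\theta(1-\theta/\alpha)})$. For $\alpha=1$, the condition is $N=\Omega(T^{\theta(1-\theta)}(\log T)^\theta)$. The exponent $\theta(1-\theta/\alpha)$ has its unique maximum $\alpha/4$ at $\theta=\alpha/2$. This gives (a). It also gives (b), because $N\le1+R_T(\pi_0)$ in Theorem 2(ii) and $\pi_0$ lies in every class.

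For (c), letting $\theta\uparrow\alpha/2$ shows that $R_T(\pi_0)\ge T^{\alpha/4-o(1)}$, whereas $d/(s_1+d)<\alpha/4$. ∎

The binding case for KL regret is the intermediate smoothness $s=d$. On rougher classes the minimax regret is large enough to absorb a missed bump. On smoother classes, a bump narrow enough to be missed carries little mass.

For $\alpha=2$ the rule is simple: explore at the relative root mean square held-out error, but never below about $T^{-1/2}$. The estimate of $Z$ in (1) then has relative variance $\mathcal O(T^{-1-s/(s+d)}+T^{-3/2})$.

## 6 Noisy Evaluations

The contrast with bandits does not depend on exact evaluations. Suppose $0\le f\le1$ and that round $t$ reveals only a variable $Y_t\in[0,1]$ with conditional mean $f(x_t)$. This is the feedback of a continuum-armed bandit, and also that of accept-reject likelihood-free inference. Let

$$\mathcal G(s)=\{f\in\mathcal F(u^s,\infty):f\le1,\ Z\ge1/L\}.$$

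**Theorem 3.** *Let $\alpha=1$ and $T\ge2$. There is an algorithm, depending only on $T,d,k$, such that for every $0<s<k$,*
$$\sup_{f\in\mathcal G(s)}R_T(f)\le C\,T^{\frac{s+d}{2s+d}}\log^3T.$$
*With Bernoulli evaluations, every algorithm has $\sup_{f\in\mathcal G(s)}R_T(f)\ge c\,T^{\frac{s+d}{2s+d}}$. The constants depend only on $s,d,k,L$.*

The proof is in Appendix C. The algorithm keeps the stages of Iris and replaces each held-out residual by a randomised test that repeats evaluations at one point.

## 7 Conclusions

We have shown that an adaptive importance sampler can read most of its exploration rate from its own held-out errors, whatever method is used to fit the target. One number, the forced exploration $N$, cannot be learned. On Besov-type classes we have determined up to constants what each choice of $N$ achieves, and no other algorithm offers a better trade-off.

Our lower bounds concern worst-case regret against the target, and are driven by regions where the target vanishes. They do not address regret against a fixed partition, or targets bounded away from zero. We have counted evaluations of $f$ and not the arithmetic needed to normalise the fits. The logarithmic gap in Theorem 3 remains open.

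## A Approximation and Aggregation Inequalities

**Whitney's inequality** (see DeVore and Popov, 1988). *Let $1\le p\le\infty$, let $h\in L_p([0,1]^d)$, and let $\ell$ be a power of two. There is a piecewise polynomial $P$ of degree less than $k$ on the grid of mesh $1/\ell$ with*
$$\|h-P\|_p\le C_{d,k}\sup_{|y|\le1/\ell}\|\Delta_y^kh\|_p.$$

**Progressive mixtures** (Barron, 1987; Yang, 2000). *Let $h_i:\mathcal X\to(0,1)$ be countably many functions with prior weights $\beta_i$, and let $\mathrm{kl}$ be the Bernoulli KL divergence. From $n$ independent pairs $x\sim g$, $Y\sim\mathrm{Bernoulli}(f(x))$, one can construct $\hat h:\mathcal X\to(0,1)$ with*
$$\mathbb E\int\mathrm{kl}(f,\hat h)\le\inf_i\Big\{\int\mathrm{kl}(f,h_i)+\frac{\log(1/\beta_i)}n\Big\}.$$

## B Proof Details of Theorem 1

**Lemma 2.** *Let $\hat f\ge0$ have integral $\hat Z\in(0,\infty)$, and put $r=|\pi-\hat f|$ and $\hat p=\hat f/\hat Z$. For $\varepsilon\in(0,1]$ and any distribution $\nu$, the proposal $q=(1-\varepsilon)\hat p+\frac\varepsilon2(g+\nu)$ satisfies*
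$$D(\pi\|q)\le C\kappa\,\varepsilon\Big(1+\int\psi\Big(\frac r{\varepsilon\max(1,\hat Z)}\Big)\Big).$$
*Moreover, every proposal $q\ge g/2$ has $D(\pi\|q)\le C\kappa$.*

*Proof.* A singular part of $q$ contributes $\phi(0)\le1$ times its mass, which is at most $\varepsilon/2$. We now write $q$ for the density of the absolutely continuous part. Using only $q\ge\varepsilon/2$, (4) and $\varepsilon\psi(1/\varepsilon)\ge1$, we get

$$D(\pi\|q)\le C+C\int q\,\psi(\pi/q)\le C+C\varepsilon\int\psi(2\pi/\varepsilon)\le C\kappa\,\varepsilon\,\psi(1/\varepsilon).\tag{10}$$

This proves the last claim, and also the first when $\varepsilon\ge1/2$.

If $\hat Z>2$, then $\int r\ge\hat Z/2$. Jensen's inequality gives

$$\int\psi\Big(\frac r{\varepsilon\hat Z}\Big)\ge\psi\Big(\frac1{2\varepsilon}\Big)\ge c\,\psi(1/\varepsilon),$$

so (10) again suffices.

In the remaining case $\varepsilon<1/2$ and $\hat Z\le2$, so $\hat f\le4q$. Wherever $\pi>8q$ we therefore have $\pi\le2r$. Now $\phi(u)\le C|u-1|$ for $u\le8$, and $\phi(u)\le C\psi(u)$ for $u>8$. Hence

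$$D(\pi\|q)\le\varepsilon+C\int|\pi-q|+C\varepsilon\int\psi(4r/\varepsilon).$$

Finally,

$$\int|\pi-q|\le\int r+|\hat Z-1|+2\varepsilon\le2\int r+2\varepsilon\le4\varepsilon+2\varepsilon\int\psi(r/\varepsilon).$$

Since $\max(1,\hat Z)\le2$, (4) completes the proof. ∎

**Lemma 3.** *Let $Y_0,\dots,Y_n\ge0$ be independent and identically distributed. Let $\bar Y=\max_{i\ge1}Y_i$ and $\sigma=\inf\{v>0:\sum_{i\ge1}\psi(Y_i/v)\le n\}$. Then, for every $\lambda>0$,*

$$\mathbb E\big[\psi(Y_0/\sigma)\mathbf 1\{Y_0\le\bar Y\}\big]\le2,\qquad\mathbb E\big[\psi(Y_0/\lambda)\mathbf 1\{Y_0>\bar Y\}\big]\le\frac{\mathbb E\,\psi(\max_{i\ge0}Y_i/\lambda)}{n+1}.$$

*Proof.* Let $\sigma^{(i)}$ and $\bar Y^{(i)}$ be computed from the $n$ variables other than $Y_i$. Let $j$ index a largest variable. Then $\sigma^{(i)}\ge\sigma^{(j)}$ for all $i$, so

$$\sum_{i\ne j}\psi(Y_i/\sigma^{(i)})\le\sum_{i\ne j}\psi(Y_i/\sigma^{(j)})\le n.$$

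If $Y_j\le\bar Y^{(j)}$, then $Y_j$ equals one of the other variables, so $\psi(Y_j/\sigma^{(j)})\le n$. Thus

$$\sum_{i=0}^n\psi(Y_i/\sigma^{(i)})\mathbf 1\{Y_i\le\bar Y^{(i)}\}\le2n.$$

The $n+1$ summands have the same distribution, which gives the first bound. The second follows by the same symmetry, since only $i=j$ can satisfy $Y_i>\bar Y^{(i)}$. ∎

## C Proof of Theorem 3

By randomised rounding we may assume that the evaluations are Bernoulli. For $h:\mathcal X\to[0,1]$, put

$$\mathcal T(h)=\int\frac{(f-h)^2}{f+h}.$$

Then $\int(\sqrt f-\sqrt h)^2\le\mathcal T(h)\le2\int\mathrm{kl}(f,h)$ and $\mathcal T(h)\le2$.

**The learner.** For dyadic $\ell\ge1$ and dyadic $\delta\le1/2$, consider the piecewise polynomials of degree less than $k$ on the grid of mesh $1/\ell$ whose coefficients, in cell coordinates, are multiples of $\delta$ in $[-1/\delta,1/\delta]$. Clip them to $[\delta,1-\delta]$ and share prior mass $\delta/(2\ell)$ equally among them. Then $\log(1/\beta_i)\le C\ell^d\log(1/\delta)$.

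Take $\ell\asymp n^{1/(s+d)}$ and $\delta\asymp n^{-s/(s+d)}$. For $n$ larger than a constant, Whitney's inequality gives a member $h$ within $C\delta$ of $f$ almost everywhere. It satisfies $\mathrm{kl}(f,h)\le(f-h)^2/(h(1-h))\le C\delta$. The progressive mixture $\hat h_n$, which does not depend on $s$, therefore has

$$\mathbb E\,\mathcal T(\hat h_n)\le Cn^{-s/(s+d)}\log(2n).\tag{11}$$

For smaller $n$, (11) follows from $\mathcal T\le2$.

**The test.** Fix $h$ and put $H=\int(f+h)\in[1/L,2]$. A *trial* at $x$ tosses a fair coin and accordingly either evaluates $f$ at $x$ or simulates $\mathrm{Bernoulli}(h(x))$. A *race* at $x$ repeats trials until a 1 appears. It scores $+1$ if that 1 came from $f$, and $-1$ otherwise. Its mean score is $\mu(x)=(f-h)(x)/(f+h)(x)$, and it takes $2/(f+h)(x)$ trials on average. The test has three steps.

1. Run trials at fresh uniform points until a 1 appears, and keep that point $x$. It has density $(f+h)/H$, so $\mathbb E\mu(x)^2=\mathcal T(h)/H$.
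2. Draw $\xi$ uniformly from $[0,1]$ and set $v=\max(\xi,1/T)$.
3. Run $\lceil32\log(2T)/v\rceil$ races at $x$. Raise an alarm if their average exceeds $\sqrt v/2$ in absolute value.

Step 1 takes $2/H$ trials on average, and each race takes at most $2/H$ after averaging over $x$. Since $\mathbb E[1/v]=1+\log T$, the test uses at most $C\log^2T$ evaluations on average.

By Hoeffding's inequality, the average score is within $\sqrt v/4$ of $\mu(x)$ except with probability $1/T$. In that case an alarm is raised if $v\le\mu(x)^2$, and none is raised if $v\ge16\mu(x)^2$. The alarm probability $\rho(h)$ therefore satisfies

$$\frac{\mathcal T(h)}H-\frac2T\le\rho(h)\le\frac{16\,\mathcal T(h)}H+\frac1T.\tag{12}$$

**The algorithm.** Take $N=1$. Block $n$ now consists of $2n$ tasks: $n$ evaluations at uniform points, which give $\hat h_n$, followed by $n$ independent tests of $\hat h_n$. When the block is complete, set

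$$\hat p=\hat h_n\Big/\!\int\hat h_n,\qquad\varepsilon=\varepsilon_n=\frac{1+\text{number of alarms}}{n+1}.$$

Initially $\varepsilon=1$. A *main round* proposes $(1-\varepsilon)\hat p+\varepsilon g$. After it, with probability $\varepsilon/2$, the next task is performed in *extra rounds*. To evaluate $f$ at a point with distribution $\nu$, an extra round proposes $(g+\nu)/2$, and this is repeated until the second component is chosen.

**The upper bound.** Regret is nonnegative, so it suffices to bound it over $T$ main rounds and their tasks. Counting time in main rounds, the independence of $A_n$ and block $n$, and hence (6) and (7), hold as before. By (11) and (12), $\mathbb E\varepsilon_n\le Cn^{-s/(s+d)}\log T$ for $n\le T$. So (7) gives

$$W\le C\,T^{\frac{s+d}{2s+d}}\log T.$$

Since $\pi\le L$, an extra round costs at most $\log(2L)$. Block $2n$ is started only on $A_n$, which is independent of that block. The extra rounds and the initial main rounds thus contribute at most $C(1+W)\log^2T$.

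In a main round of stage $n\le T$, we have $\varepsilon_n\ge1/(2T)$ and so $\pi/q_t\le2LT$. Moreover,

$$\|\sqrt\pi-\sqrt{\hat p}\|_2^2\le4\mathcal T(\hat h_n)/Z,\qquad\|\sqrt{\hat p}-\sqrt{q_t}\|_2^2\le2\varepsilon_n.$$

Using $\phi(u)\le C(\sqrt u-1)^2\log(e+u)$ and (12), we obtain

$$D(\pi\|q_t)\le C\big(\rho(\hat h_n)+\varepsilon_n\big)\log T.$$

A $\mathrm{Binomial}(n,\rho)$ variable $B$ satisfies $\mathbb E[(n+1)\rho/(1+B)]\le1$, so $\mathbb E[\rho(\hat h_n)/\varepsilon_n]\le1$. By (6), these main rounds contribute at most $CW\log T$. Adding the contributions proves the upper bound.

**The lower bound.** In Lemma 1, couple the Bernoulli evaluations through common uniform variables. The runs then differ with probability at most $(\sup_If')\,\mathbb E_fQ_I$. So the lemma holds with the condition $b\le1$ replaced by $b\le1/\sup_If'$.

Take $\ell=\lfloor T^{1/(2s+d)}\rfloor$ and $f_{\mathcal J}=(\pi_0+c_1\ell^{-s}\chi_{\mathcal J})/L$. These targets lie in $\mathcal G(s)$ by (9). For two targets that differ in one cube $I$,

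$$\sup_If'\le C\ell^{-s},\qquad a\ge cT\ell^{-s-d}\ge c\ell^s.$$

The lemma with $b=c'\ell^s$ gives $R^I(f_{\mathcal J})+R^I(f_{\mathcal J\cup\{I\}})\ge c\ell^s$. Averaging over $\mathcal J$ and summing over the $\ell^d$ cubes gives worst-case regret at least $c\ell^{s+d}\ge c'T^{(s+d)/(2s+d)}$. ∎
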